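# SHARP BOUNDS FOR RECOVERING A CONVEX COST FUNCTIONAL AND ITS ε-SUBGRADIENTS FROM THE RATE OF STEEPEST DESCENT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Bertsekas and Mitter [1] build two descent methods for a convex cost $f$ on vectors of minimum norm. The first moves against the shortest subgradient, whose length $s_f(x)$ is the rate of steepest descent, or *slope*. The second uses the shortest vector of the ε-subdifferential $\partial_\varepsilon f(x)$, which vanishes exactly when $x$ is ε-optimal. They observe that a set between $\partial_\varepsilon f(x)$ and $\partial_{m\varepsilon}f(x)$ serves as well, and they raise the question of characterizing such sets. We ask how far these results can be carried when only the *lengths* of the shortest vectors are known, at every point but with some error.

Our first aim is to recover the ε-subdifferentials. Let $f$ and $g$ be closed proper convex functions on a Hilbert space $H$, with closed unit ball $B$, and suppose that

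$$s_g^2\le s_f^2+\eta^2,\qquad s_f^2\le s_g^2+\eta^2\qquad\text{on } H. \tag{1}$$

If $f(x)<\infty$ and each function has a minimizer within distance $\rho$ of $x$, we prove that for every $\varepsilon>0$

$$\partial_\varepsilon g(x)\subset\partial_{2\varepsilon}f(x)+KB,\qquad K=2\eta\sqrt{1+\ln(1+4\eta\rho/\varepsilon)}. \tag{2}$$

An example in the plane shows that the order $\sqrt{\ln(1/\varepsilon)}$ cannot be lowered, even if $2\varepsilon$ is replaced by any fixed multiple of ε. In that example the slopes are arbitrarily close, while the directions of steepest descent at one point differ by a fixed angle. Thus the slope determines the sets used by the second method of [1] stably, but not the direction used by the first.

Our second aim is to recover the optimality gap. For costs that attain their minima, we show that the length of the shortest ε-subgradient determines the gap to within ε. A uniform error δ in this length adds at most $\delta\bigl(7+\sqrt{\frac12\ln(1/\delta)}\bigr)$, when δ, ρ and the gaps are at most one. For $\varepsilon=0$, no bound independent of the dimension can improve on this except in the number 7.

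That the slope determines a convex function bounded below, up to a constant, was proved for smooth functions in [2] and in general in [3]. The closest work to ours is that of Daniilidis and Drusvyatskiy [4]. They bound the error in the values by a quantity of order $\sqrt\delta$ in Hilbert space, and of order δ in $R^n$ with a constant depending on $n$. A qualitative convergence theorem in $R^n$ is given in [5]. For functions unbounded below, Daniilidis, Salas and Tapia-García [6] supplement the slope with the Crandall–Pazy direction, and show that these data determine a large class of convex functions. Our argument shows that they determine every closed proper convex function up to a constant.

Comparing two costs along a steepest descent curve is the method of [3,4], and comparing increments with a barrier function is familiar from viscosity solutions [7]. The new ingredient is the pair of inequalities (6) and (7), which couples a descent curve of $f$ with one of $g$.

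## 2. Recovery of Descent Directions from the Rate of Steepest Descent

Throughout, $f,g:H\to(-\infty,\infty]$ are closed proper convex functions. For $\varepsilon\ge0$ and $f(x)<\infty$ let

$$\partial_\varepsilon f(x)=\{x^*\mid f(z)\ge f(x)-\varepsilon+\langle x^*,z-x\rangle\ \text{ for all } z\}.$$

This set is taken to be empty if $f(x)=\infty$, and $\partial f=\partial_0f$. The shortest vector of $\partial f(x)$ is written $\partial^\circ f(x)$. Its length is $s_f(x)$, with $s_f(x)=\infty$ if $\partial f(x)$ is empty.

The closure of the range of $\partial f$ is convex [8]. Its shortest vector $p_f$ is the Crandall–Pazy direction. Hence $\|p_f\|=\inf s_f$, and every subgradient $x^*$ of $f$ satisfies

$$\|x^*-p_f\|^2\le\|x^*\|^2-\|p_f\|^2. \tag{3}$$

We use the following facts from [8, Ths. 3.1 and 3.2]. If $s_f(x)<\infty$, there is a Lipschitz curve $X(t)$, $t\ge0$, with $X(0)=x$ and right derivative $-\partial^\circ f(X(t))$. We call it the descent curve of $f$. The function $s_f(X(t))$ is nonincreasing and right continuous, the distance from $X(t)$ to any minimizer is nonincreasing, and

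$$s_f(X(t))\le s_f(z)+\|x-z\|/t\qquad\text{for all } z\in H,\ t>0. \tag{4}$$

In particular, $s_f(X(t))\to\inf s_f$.

We also need a chain rule. If $s_g$ is bounded along a Lipschitz curve $X$, the subgradient inequality shows that $g(X(t))$ is Lipschitz. Its derivative is $\langle\partial^\circ g(X(t)),\dot X(t)\rangle$ for almost every $t$, because $g(X(t'))-\langle\partial^\circ g(X(t)),X(t')\rangle$ is least at $t'=t$.

Assume now that (1) holds, so that the two slopes are finite on the same set $D$. Put $h=g-f$ on $D$. Given $x,y\in D$, let $X$ be the descent curve of $f$ from $x$, let $Y$ be the descent curve of $g$ from $y$, and put

$$d(t)=\|X(t)-Y(t)\|,\qquad E(t)=h(X(t))-h(Y(t)).$$

**Proposition 1:** Let $I$ be an interval $[0,R]$ or $[0,\infty)$ containing all the values $d(t)$. Let Ω be continuous on $I$ and continuously differentiable away from $0$, with $\Omega(0)=0$ and

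$$\Omega'(r)\ge0,\qquad \Omega'(r)\Bigl[\frac{\Omega(r)}r-\Omega'(r)\Bigr]\ge\eta^2\qquad(r\in I,\ r>0).$$

If $\gamma=E(0)-\Omega(d(0))>0$, then for all $t\ge0$

$$\Omega(d(t))+\gamma\le E(t)\le d(t)\,\|\partial^\circ g(X(t))-\partial^\circ f(Y(t))\|. \tag{5}$$

**Proof:** Write

$$a=\partial^\circ f(X),\quad a'=\partial^\circ g(X),\quad b=\partial^\circ g(Y),\quad b'=\partial^\circ f(Y).$$

All four are bounded in $t$, by (1) and the monotonicity of the slopes. The chain rule gives, almost everywhere,

$$\frac{d}{dt}h(X)=\|a\|^2-\langle a',a\rangle=\tfrac12\bigl(\|a'-a\|^2+\|a\|^2-\|a'\|^2\bigr)\ge\tfrac12\bigl(\|a'-a\|^2-\eta^2\bigr).$$

Likewise, the derivative of $-h(Y)$ is at least $\frac12(\|b'-b\|^2-\eta^2)$. With $w=(a'-a)-(b'-b)$ we obtain

$$\dot E\ge\tfrac14\|w\|^2-\eta^2. \tag{6}$$

The subgradient inequalities for $a'$ and $b'$ give

$$E=[g(X)-g(Y)]+[f(Y)-f(X)]\le\langle a'-b',X-Y\rangle,$$

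which proves the right side of (5). Since $a'-b'=w-(\dot X-\dot Y)$, they also give

$$\dot d\le\|w\|-E/d \tag{7}$$

at almost every time with $d>0$.

Consider a time interval on which $E>\Omega(d)$. There $E>0$, and so $d>0$. By (6) and (7),

$$\frac{d}{dt}[E-\Omega(d)]\ge\Bigl(\frac{\|w\|}2-\Omega'(d)\Bigr)^2+\Omega'(d)\Bigl[\frac Ed-\Omega'(d)\Bigr]-\eta^2\ge0.$$

Thus the continuous function $E-\Omega(d)$ cannot decrease while it is positive, and it stays at least γ. Q.E.D.

We apply this with two choices of Ω.

**Proposition 2:** Let (1) hold. In each of the following cases $f$ and $g$ have the same effective domain, and the stated bound on $h=g-f$ holds for distinct points $x,y$ of that domain.

a) If $\eta=0$, then

$$|h(x)-h(y)|\le\|p_f-p_g\|\,\|x-y\|.$$

In particular, $s_f=s_g$ and $p_f=p_g$ imply that $f$ and $g$ differ by a constant.

b) If $f$ and $g$ attain their minima, and each has a minimizer within distance ρ of $x$, then

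$$|h(x)-h(y)|\le2\eta\,\|x-y\|\sqrt{1+\ln\Bigl(1+\frac{4\rho}{\|x-y\|}\Bigr)}. \tag{8}$$

**Proof:** First let $x,y\in D$. Since $f$ and $g$ may be interchanged, it is enough to bound $E(0)$ from above.

For a), take $k>\|p_f-p_g\|$ and $\Omega(r)=kr$. If $E(0)>kd(0)$, then (5) gives $\|a'-b'\|>k$ for all $t$. But $s_f=s_g$, so by (4) both $\|a'\|$ and $\|b'\|$ tend to $\|p_f\|=\|p_g\|$. By (3), $a'\to p_g$ and $b'\to p_f$, a contradiction. Now let $k$ decrease to $\|p_f-p_g\|$.

For b), let $x_f,x_g$ be the given minimizers. Then

$$d(t)\le\|x-x_f\|+\|x_f-x_g\|+\|x_g-y\|\le R,\qquad R=\|x-y\|+4\rho.$$

On $(0,R]$ put $\omega(r)=2\sqrt{1+\ln(R/r)}\ge2$ and $\Omega(r)=\eta r\omega(r)$. Then

$$\Omega'=\eta(\omega-2/\omega)\ge0,\qquad \Omega'(\Omega/r-\Omega')=\eta^2(2-4/\omega^2)\ge\eta^2.$$

If $\gamma=E(0)-\Omega(d(0))$ were positive, (5) would give $\|a'\|+\|b'\|\ge2\eta+\gamma/R$ for all $t$. But $a\to0$ and $b\to0$ by (4), so (1) gives $\limsup(\|a'\|+\|b'\|)\le2\eta$. This proves (8) on $D$.

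In both cases $h$ is uniformly continuous on bounded subsets of $D$, so it has a continuous extension $\bar h$ to the closure of $D$. Any $z$ with $f(z)<\infty$ is a limit of points $z_k\in D$ with $f(z_k)\le f(z)$, namely the minimizers of $f+k\|\cdot-z\|^2$. Lower semicontinuity gives $g(z)\le f(z)+\bar h(z)$. Symmetrically, $f(z)\le g(z)-\bar h(z)$ whenever $g(z)<\infty$. Hence the domains agree, $h=\bar h$ on them, and the bounds extend by continuity. Q.E.D.

Two linear functions with gradients of equal length show that the constant in a) is exact. Part b) yields the approximation of ε-subdifferentials.

**Proposition 3:** Let (1) hold, let $f(x)<\infty$, and let each of $f$ and $g$ have a minimizer within distance ρ of $x$. Then (2) holds for every $\varepsilon>0$, and it also holds with $f$ and $g$ interchanged.

**Proof:** If $\eta=0$, then $h$ is constant by (8). Otherwise put $r_0=\varepsilon/\eta$ and $r=\|x-y\|$. For $r\ge r_0$ the right side of (8) is at most $Kr$. For $r<r_0$ the square root in (8) exceeds its value at $r_0$ by at most $\frac12\ln(r_0/r)$, and $\eta r\ln(r_0/r)\le\varepsilon$. In both cases

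$$|h(y)-h(x)|\le K\|y-x\|+\varepsilon.$$

Hence every $x^*\in\partial_\varepsilon g(x)$ is a $2\varepsilon$-subgradient at $x$ of $f+K\|\cdot-x\|$. The second summand is finite and continuous, so Fenchel duality gives the sum inclusion also used in [1]:

$$x^*\in\partial_{2\varepsilon}f(x)+\partial_{2\varepsilon}\bigl(K\|\cdot-x\|\bigr)(x).$$

The last set equals $KB$. Q.E.D.

This has a direct meaning for the algorithm of [1]. Let $v$ be the shortest vector of $\partial_{2\varepsilon}g(x)$, and suppose that $\|v\|>K$. Then $\langle x^*,v\rangle\ge\|v\|^2-K\|v\|>0$ for all $x^*\in\partial_\varepsilon f(x)$. By the argument of [1, Prop. 3], a line search along $-v$ lowers $f$ by more than ε, although $v$ was computed from $g$.

One might expect the logarithm in (2) to be superfluous. For convex quadratic forms, the matrix inequality $\|P-Q\|^2\le\|P^2-Q^2\|$ [9, Th. X.1.1] says that squared slopes within $\eta^2$ on the unit ball give gradients within η there. The next example shows that general convex functions behave differently.

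**Proposition 4:** There are constants $\kappa,C,L>0$ with the following property. For every sufficiently small $\mu>0$ there are continuously differentiable, $L$-Lipschitz convex functions $f,g$ on $R^2$, equal outside the unit disc and attaining their minima inside it, such that:

a) $|s_f^2-s_g^2|\le C\mu$ everywhere.

b) $\nabla f(0)=(1,-\kappa)$ and $\nabla g(0)=(1,\kappa)$.

c) For $0\le\varepsilon\le e^{-C/\mu}$, the distance from $\nabla g(0)$ to $\partial_\varepsilon f(0)$ is at least κ.

d) For $0<r\le e^{-C/\mu}$, we have $h(0,r)-h(0,0)\ge\kappa r$.

**Proof:** We use polar coordinates $(r,\theta)$. A homogeneous function $r\varphi(\theta)$ is convex when $\varphi+\varphi''\ge0$, and its squared slope away from the origin is $\varphi^2+\varphi'^2$. We first construct a family of homogeneous pairs with exactly equal slopes. We then let the parameter of the family vary slowly with $\ln r$.

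*The homogeneous pairs.* Convolve $\max(|\cos\theta|,|\sin\theta|)$ with a smooth even probability density supported in $(-\pi/8,\pi/8)$, and divide by the mean of the cosine under that density. The result is a smooth, even, $2\pi$-periodic function $N$ with

$$N\ge1/\sqrt2,\qquad N+N''\ge0.$$

Moreover, $N=|\cos\theta|$ on the set $J$ of angles within $\pi/8$ of a multiple of π.

The function $\beta=-N'/\sin\theta$ extends to a smooth even function, equal to $1$ near $0$ and to $-1$ near π. Choose $\tau_0\in(0,1)$ with $\tau_0\max|\beta|\le1/2$. Define $u$ for $0\le\tau\le3$, and $v$ for $0\le\tau\le\tau_0$, by

$$u(\tau,\theta)=\cos\theta+\tau N(\theta),$$

$$v(\tau,\theta)=\sin\theta\,\exp\int_0^\theta\frac{\tau[N(\alpha)-\beta(\alpha)\cos\alpha]}{[1+\tau\beta(\alpha)]\sin\alpha}\,d\alpha.$$

The integrand vanishes on $J$ and is smooth, odd and periodic. Thus $v$ is smooth and periodic. We have $u_\theta=-(1+\tau\beta)\sin\theta$, and logarithmic differentiation gives $v_\theta/v=-u/u_\theta$ where $\sin\theta\ne0$. Hence

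$$uv+u_\theta v_\theta=0. \tag{9}$$

A second differentiation gives, outside $J$,

$$v+v_{\theta\theta}=\frac{uv}{u_\theta^2}\,(u+u_{\theta\theta}).$$

The coefficient $uv/u_\theta^2$ is bounded there, and on $J$ we have $v+v_{\theta\theta}=0$. Therefore $|v+v_{\theta\theta}|$ is at most a constant multiple of $u+u_{\theta\theta}=\tau(N+N'')\ge0$.

Take a smooth function $\chi(\tau)$ with $\chi(0)=1$ that vanishes for $\tau\ge\tau_0/2$, and put

$$\varphi^\pm=u\pm\kappa\chi v\qquad(0\le\tau\le3).$$

For a small enough $\kappa\in(0,1)$, both functions satisfy

$$\varphi+\varphi_{\theta\theta}\ge0,\qquad\varphi_\tau\ge1/2. \tag{10}$$

By (9), the quantity $\varphi^2+\varphi_\theta^2$ is the same for the two signs.

*The slow variation.* Let $A=4\max(\varphi^\pm_{\tau\theta})^2$, the maximum being over both signs and all $\tau,\theta$. For $0<\mu<1$ set

$$\psi^\pm=\varphi^\pm+A\mu\tau,\qquad\tau(r)=\frac{3r^\mu}{1+r^\mu},$$

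$$f=r\psi^-(\tau(r),\theta),\qquad g=r\psi^+(\tau(r),\theta).$$

For $r>0$, the function $q=r\tau'(r)=\mu\tau(1-\tau/3)$ satisfies $0<q\le\mu\tau$ and $|rq'|\le\mu q$. In the orthonormal polar frame, the gradient of either function is

$$(\psi+q\psi_\tau,\ \psi_\theta), \tag{11}$$

and its Hessian is

$$\frac1r\begin{pmatrix}(q+rq')\psi_\tau+q^2\psi_{\tau\tau}&q\psi_{\tau\theta}\\ q\psi_{\tau\theta}&\psi+\psi_{\theta\theta}+q\psi_\tau\end{pmatrix}.$$

By (10), the upper left entry of the matrix is at least $q/4$ when μ is small, and the lower right entry is at least $A\mu\tau\ge Aq$. The choice of $A$ makes the determinant nonnegative. So $f$ and $g$ are convex on every line that misses the origin, and by continuity on all lines.

The gradients (11) are bounded independently of μ. Since $\psi^\pm(0,\theta)=\cos\theta\pm\kappa\sin\theta$, they tend at the origin to the Cartesian vectors $(1,\pm\kappa)$. This proves continuous differentiability and b). The vector (11) differs from $(\varphi,\varphi_\theta)$ by $O(\mu)$ uniformly, which proves a).

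For $r\ge1$ we have $\tau\ge3/2$, so

$$f=g\ge r\Bigl(\frac{3}{2\sqrt2}-1\Bigr)>0.$$

Both functions vanish at the origin, so their minima are attained in the unit disc.

Finally, $\varphi^\pm(0,\pi/2)=\pm\kappa$. Hence there is $\tau_1\in(0,1)$, independent of μ, such that $\psi^-(\tau,\pi/2)\le-\kappa/2$ and $\psi^+(\tau,\pi/2)\ge\kappa/2$ for $\tau\le\tau_1$. With $r_1=(\tau_1/3)^{1/\mu}$ this gives, in Cartesian coordinates,

$$f(0,r)\le-\kappa r/2,\qquad g(0,r)\ge\kappa r/2\qquad(0<r\le r_1).$$

Enlarge $C$ so that $e^{-C/\mu}\le\kappa r_1/2$ for all $\mu<1$. Then d) follows. If $\varepsilon\le e^{-C/\mu}$ and $x^*\in\partial_\varepsilon f(0)$, then $r_1x_2^*\le f(0,r_1)+\varepsilon\le0$. The second coordinate of $\nabla g(0)$ is κ, which proves c). Q.E.D.

To compare this with (2), fix $m\ge1$ and let ε be small. Take $\mu=C/\ln(1/(m\varepsilon))$ and divide both functions by $\sqrt{C\mu}\le1$. The new pair satisfies the hypotheses of Proposition 3 at $x=0$ with $\eta=\rho=1$. By c),

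$$\partial_\varepsilon g(0)\subset\partial_{m\varepsilon}f(0)+K'B\quad\text{ forces }\quad K'\ge\frac\kappa C\sqrt{\ln\frac1{m\varepsilon}}.$$

Thus (2) has the optimal order as $\varepsilon\to0$. By d), the same is true of (8) as $\|x-y\|\to0$. Composition with an orthogonal projection carries the example to every Hilbert space of dimension at least two.

In high dimension, functions with nearly equal slopes can even have opposite directions of steepest descent.

**Proposition 5:** For every $n\ge1$ and $\gamma>0$ there are smooth, coercive, $(1+\gamma)$-Lipschitz convex functions $f,g$ on $R^n$ with

$$|s_f^2-s_g^2|\le\frac{1+\gamma}n\ \text{ everywhere},\qquad\nabla g(0)=-\nabla f(0),\qquad\|\nabla f(0)\|=1.$$

**Proof:** Let $0<c\le1/2$ and $r_i=c^{2(n-i)}$. Put

$$\ell_i=\Bigl(r_i^2+\sum_{j>i}x_j^2\Bigr)^{1/2},\qquad F^\pm(x)=\sum_{i=1}^n\sqrt{(x_i\pm r_i)^2+c^2\ell_i^2}.$$

Each term is the norm of a nowhere vanishing affine map, so $F^\pm$ are smooth and convex. They are coercive because $F^\pm\ge\sum|x_i\pm r_i|$. The derivative of the $i$th term with respect to $x_i$ is

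$$z_i^\pm=\zeta\Bigl(\frac{x_i\pm r_i}{c\ell_i}\Bigr),\qquad\zeta(t)=\frac t{\sqrt{1+t^2}},$$

and its gradient in the other variables has norm at most $c$. Hence $\|\nabla F^\pm-z^\pm\|\le nc$ and $\|z^\pm\|\le\sqrt n$.

Given $x$, let $k$ be the largest index with $\sum_{j\ge k}x_j^2\ge r_k^2/4$, or $k=0$ if there is none.

- For $i>k$ we have $|x_i\pm r_i|\ge r_i/2$ and $\ell_i\le2r_i$. Both numbers $(z_i^\pm)^2$ then lie in $[1-16c^2,1]$, so they differ by at most $8c$.
- For $i<k$ we have $\ell_i\ge r_k/2\ge r_i/(2c^2)$. The two arguments of ζ differ by at most $4c$, so the squares again differ by at most $8c$.
- For $i=k$ the squares differ by at most $1$.

The squared slopes of $F^+$ and $F^-$ therefore differ by at most $1+O(n^2c)$, uniformly in $x$. Also,

$$\nabla F^\pm(0)=\pm(1+c^2)^{-1/2}(1,\dots,1).$$

Multiply both functions by $\sqrt{(1+c^2)/n}$ and take $c$ small. Q.E.D.

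## 3. Recovery of the Cost from the Length of the Shortest ε-Subgradient

Let $s_{f,\varepsilon}(x)$ be the distance from the origin to $\partial_\varepsilon f(x)$, so that $s_{f,0}=s_f$. The termination test of [1, Prop. 2] uses only the zeros of this function. Its other values determine the optimality gap everywhere, in the following sense. We write $\ln_+t=\ln\max(1,t)$.

**Proposition 6:** Let $\varepsilon\ge0$ and $\delta>0$. Suppose that $\min f=\min g=0$ and that $s_{g,\varepsilon}\le s_{f,\varepsilon}+\delta$ on $H$. If $f(x)<\infty$ and each function has a minimizer within distance $\rho>0$ of $x$, then

$$g(x)\le f(x)+\varepsilon+\delta\rho\left(7+\sqrt{\tfrac12\ln_+\frac{f(x)}{\delta\rho}}\right). \tag{12}$$

**Proof:** Let $x_f,x_g$ be the given minimizers and let $h=g-f$. We shall construct a path $X:[0,T]\to H$ from $x$ to a point $z$ with $s_{f,\varepsilon}(z)\le\delta$ and $\|z-x_f\|\le\rho$. Its speed σ will exceed δ on $[0,T)$ and satisfy

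$$\int_0^T\sigma^2dt\le f(x),\qquad2\int_0^Tt\sigma^2dt\le\rho^2,\qquad h(x)-h(z)\le\delta\int_0^T\sigma\,dt. \tag{13}$$

Suppose first that $\varepsilon=0$. By the approximation used at the end of the proof of Proposition 2, we may assume $s_f(x)<\infty$. Follow the descent curve of $f$ until its slope is at most δ. Along it, almost everywhere,

$$\frac d{dt}f(X)=-\sigma^2,\qquad\frac d{dt}\|X-x_f\|^2\le-2f(X),\qquad\frac d{dt}h(X)\ge-\delta\sigma.$$

Integration by parts gives $\int_0^Tt\sigma^2dt\le\int_0^Tf(X)\,dt$, and (13) follows.

For $\varepsilon>0$ we use the directions of the algorithm of [1], with a particular step size. (An ε-subgradient method is used to integrate subdifferentials in [10].) Start at $x_0=x$, let $v_k$ be the shortest vector of $\partial_\varepsilon f(x_k)$, and stop if $\|v_k\|\le\delta$.

Otherwise, note that $v_k$ minimizes $\frac12\|v\|^2$ over the domain of the conjugate $f^*$, subject to

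$$f^*(v)+f(x_k)-\langle v,x_k\rangle\le\varepsilon.$$

The constraint holds strictly on the nonempty set $\partial_{\varepsilon/2}f(x_k)$, so a Lagrange multiplier exists. It is positive, since $f^*(0)$ is finite and $v_k\ne0$. Call it $1/\lambda_k$ and put $x_{k+1}=x_k-\lambda_kv_k$. The optimality condition and the active constraint give

$$v_k\in\partial f(x_{k+1}),\qquad f(x_k)-f(x_{k+1})=\varepsilon+\lambda_k\|v_k\|^2. \tag{14}$$

The process therefore stops after finitely many steps, at a point $z$. Traverse the $k$th segment at constant speed in time $\lambda_k$, starting at time $t_k=\sum_{j<k}\lambda_j$. The first inequality of (13) follows from (14). Next,

$$\|x_k-x_f\|^2-\|x_{k+1}-x_f\|^2\ge2\lambda_kf(x_{k+1})+\lambda_k^2\|v_k\|^2,$$

and $f(x_{k+1})\ge\sum_{j>k}\lambda_j\|v_j\|^2$. Summation gives $\|z-x_f\|\le\rho$ and

$$\rho^2\ge\sum_j(2t_j\lambda_j+\lambda_j^2)\|v_j\|^2=2\int_0^Tt\sigma^2dt.$$

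By hypothesis, $g$ is finite at each $x_k$ and has an ε-subgradient there of norm at most $\|v_k\|+\delta$. Hence

$$g(x_k)-g(x_{k+1})\le\varepsilon+(\|v_k\|+\delta)\lambda_k\|v_k\|.$$

Subtracting the equality in (14) cancels ε, and summation gives the last inequality of (13).

It remains to use (13). Its second inequality and $\sigma>\delta$ give $T\le\rho/\delta$. If $f(x)=0$, then $T=0$. Otherwise split the path at time $\min(T,\rho^2/f(x))$ and apply the Cauchy–Schwarz inequality to each part, using the first and the second inequality of (13) respectively. This gives

$$\int_0^T\sigma\,dt\le\rho+\rho\sqrt{\tfrac12\ln_+\frac{f(x)}{\delta\rho}}.$$

At the endpoint, $s_{g,\varepsilon}(z)\le2\delta$ and $\|z-x_g\|\le3\rho$. Thus $h(z)\le g(z)\le\varepsilon+6\delta\rho$, and (12) follows. Q.E.D.

Letting $\delta\to0$ and interchanging the functions, we see that $s_{f,\varepsilon}=s_{g,\varepsilon}$ forces the two optimality gaps to agree to within ε. This term cannot be reduced. Take $f(x)=0$ and $g(x)=\varepsilon x$ on $[0,1]$, both infinite elsewhere. Then $s_{f,\varepsilon}$ and $s_{g,\varepsilon}$ both vanish on $[0,1]$, and $g(1)-f(1)=\varepsilon$.

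For $\varepsilon=0$ and unrestricted dimension, the logarithmic term in (12) is also exact, including its coefficient.

**Proposition 7:** Let $\delta=1/n$. There are norms $f,g$ on $R^n$ and a Euclidean unit vector $x$ such that $s_f\le s_g\le s_f+\delta$ everywhere, $f(x)\le1$, and

$$g(x)-f(x)\ge\delta\sqrt{\tfrac12\ln(1/\delta)}.$$

**Proof:** Let

$$f(y)=\delta\sum_{j=1}^n\sqrt{2j-1}\,|y_j|,\qquad g(y)=\delta\sum_{j=1}^n\sqrt{2j+1}\,|y_j|.$$

At a point whose support $S$ has $k$ elements,

$$s_f^2=\delta^2\sum_{j\in S}(2j-1)\ge\delta^2k^2,\qquad s_g^2=s_f^2+2k\delta^2\le(s_f+\delta)^2.$$

The Lipschitz constant of $f$ is $n\delta=1$. Let $x$ be the unit vector with coordinates proportional to $c_j=\sqrt{2j+1}-\sqrt{2j-1}$. Since $c_j^2\ge1/(2j)$,

$$g(x)-f(x)=\delta\Bigl(\sum_{j=1}^nc_j^2\Bigr)^{1/2}\ge\delta\sqrt{\tfrac12\ln n}.\qquad\text{Q.E.D.}$$

Steepest descent can be defined for any norm, the slope being the least dual norm of a subgradient. A last example shows that (12) does not extend to all norms. Give $R^{n+1}$ the $\ell_1$ norm, and consider

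$$F_w(t,y)=\sum_{j=1}^nw_j\,|y_j+t/2|,$$

where the weights are positive, decreasing, and satisfy $\sum_{j\ge k}w_j\le(k+1)w_k$ for every $k$.

The subgradients have the form $(\frac12\sum v_j,\,v)$. Let $k$ be the first index with $y_k+t/2\ne0$; if there is none, the slope is zero. Every subgradient has $|v_k|=w_k$ and $|v_j|\le w_k$ for $j>k$. The $k-1$ earlier coordinates can be chosen in $[-w_k,w_k]$ so that $|\sum v_j|\le2w_k$. The slope is therefore exactly $w_k$.

Now let $\delta=1/(n(n+1))$. The weights $w_j=1/(j(j+1))$ satisfy the condition, and so do the weights $w_j+\delta$. The two resulting functions have minimum value zero at the origin, and their slopes differ by at most δ everywhere. At the unit vector $(t,y)=(1,0)$ both values are at most $1/2$, and they differ by $n\delta/2\ge\sqrt\delta/3$. So for the $\ell_1$ norm, no bound independent of the dimension can be of smaller order than $\sqrt\delta$.
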